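# Multistability in threshold-linear compartmental networks: the maximal number of stable states with sparse dendritic bursting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks can store information in coexisting stable states. In a threshold-linear network of point neurons, such a state is determined by which cells are active. The burst rate of a pyramidal cell, however, is the product of a somatic and a dendritic signal. Here, we ask how much multistability this product allows in the threshold-linear, pulse-coupled mean-field model of Teasley and Ocker, with $T$ pyramidal cell types and any number of interneuron types. We prove that the largest number of linearly stable equilibria with every type active and every dendrite bursting sparsely is exactly $\sum_{k\le T/2}\binom Tk$. The upper bound comes from a classical index inequality, and we attain it with networks that obey Dale's law. If recurrent synapses reach pyramidal cells only at the dendrite, each activity pattern holds at most one stable state, and the largest total with all interneurons active is exactly $(3^T+1)/2$. With dendritic excitation and somatic inhibition, one pattern can hold $2^{T-1}$ states. These last two networks need $O(T\log T)$ interneuron types, and their states are metastable in all-to-all spiking networks of size polynomial in $T$.

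## I. Introduction

Persistent neuronal activity is commonly modeled by stable equilibria of a recurrent network [1]. The number of these equilibria limits how many memories or decisions the network can hold.

For point neurons, much is known about this number. A threshold-linear network has at most one nondegenerate equilibrium for each set of active cells [2, 3]. A competitive network of $n$ such units has at most $2^{n-1}$ stable equilibria [3], whose active sets may be nested [4]. The standard construction with $n$ saturating units has $3^n$ equilibria, of which $2^n$ are stable [5]. If the transfer function may be chosen freely, there is no bound [6].

Layer 5 pyramidal cells have an additional nonlinearity. A somatic spike that invades a depolarized apical dendrite can elicit a calcium spike and a burst [7]. The burst rate is then the somatic event rate multiplied by a probability that the dendrite sets [8]. This product is nonlinear even when neither compartment crosses a threshold.

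Teasley and Ocker derived the mean-field limit of networks of these cells and mapped its equilibria for one pyramidal type and at most one interneuron type [9]. They found bistability between silent and active dendrites. With soma-targeting inhibition, the sparsely bursting equilibria solve a quadratic equation, one of whose roots is always unstable. They proposed networks with several cell types as a next step. How far can multistability grow in such networks?

Here, we give bounds that hold for any number of interneuron types, and we construct networks that attain them (Table I). Our main result is that one pattern of activity can hold

$$
\Sigma_T=\sum_{0\le k\le T/2}\binom Tk=1,\ 3,\ 4,\ 11,\ 16,\ 42,\ \dots\qquad(T=1,2,\dots)
\tag{1}
$$

stable states and no more. The upper bound uses the method of Petrovskii and Oleinik, as developed by Arnold and Khovanskii for the indices of polynomial vector fields [10–12]. Those results concern only the sign of a Jacobian determinant, which is much weaker than stability. Our main task is to make all the equilibria of an extremal configuration stable at once.

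| Recurrent synapses onto pyramidal cells | In one pattern | Over all patterns |
|---|---|---|
| Soma only | $1$ | $2^{T-1}$ |
| Dendrite only | $1$ | $(3^T+1)/2$ |
| Both compartments | $\Sigma_T$ | between $4^T/2$ and $(\tfrac12+o(1))5^T$ |

**Table I.** Largest number of stable states with all interneurons active, for $T$ pyramidal types and any number of interneuron types.

## II. Approach and model

We use the mean-field voltage dynamics of [9], with pulse coupling and unit membrane time constants. There are $T$ pyramidal types, with somatic voltages $s=v^S$ and dendritic voltages $d=v^D$. There are finitely many interneuron types, with voltages $v^I$. These obey

$$
(\partial_t+1)v^c=E^c+J^{cE}r-J^{cI}f(v^I),\qquad c\in\{S,D,I\},
\tag{2}
$$

$$
r_j=f(s_j)\,[1+\beta g(d_j)],\qquad f(x)=\max(x,0),\qquad g(x)=\min(f(x),1).
\tag{3}
$$

Here, $f(s_j)$ is the somatic event rate and $g(d_j)$ is the burst probability. The relative strength of a burst, $\beta>0$, is arbitrary and fixed. The drives $E^c$ are constant vectors, and all the matrices $J$ have non-negative entries.

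We call a point *regular* if none of its voltages lies at a corner of $f$ or $g$. A *stable state* is a regular equilibrium whose Jacobian has all its eigenvalues in the open left half-plane.

At a regular point, each interneuron type is silent or active. Each pyramidal type is silent, or is active with no ($d_j<0$), sparse ($0<d_j<1$), or saturated ($d_j>1$) bursting. The list of these regimes is the *pattern*. In the *fully sparse* pattern, all interneuron types are active and all pyramidal types are sparse.

Interneurons can generate any number of states through their own thresholds. To isolate the pyramidal cells' contribution, our totals count only states with all interneurons active.

Matrix norms are operator norms unless marked otherwise. Constants in $O(\cdot)$ depend only on $\beta$.

## III. Simultaneous stabilization by interneurons

Active interneurons respond linearly, so they can supply effective couplings of either sign. We therefore design the pyramidal voltages $u=(s;d)$ first, as solutions of

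$$
u=u_0+W r(u),
\tag{4}
$$

where $W$ is a real $2T\times T$ matrix and semicolons denote stacked blocks. Let $G_u=\partial r/\partial u$ be the pyramidal gain. In the fully sparse pattern,

$$
G_u=\big(\operatorname{diag}(1+\beta d),\ \ \beta\operatorname{diag}(s)\big).
\tag{5}
$$

Each solution has its own gain, and one set of interneurons must stabilize them all. This is a simultaneous stabilization problem [13]. We reduce it to a question about determinants.

**Result 1.** *Let $\mathcal U$ be a finite set of regular solutions of Eq. 4. Let $W_0$ have non-negative entries, with $\|G_uW_0\|\le1/2$ for all $u\in\mathcal U$. Suppose that a continuous path of real matrices $V$ joins $W_0$ to $W$, and that along it*

$$
\det(I-G_uV)\ne0\qquad\text{for all }u\in\mathcal U .
\tag{6}
$$

*Then there is a network with $(J^{SE};J^{DE})=W_0$ in which each $u\in\mathcal U$ is the pyramidal part of a stable state with all interneurons active. The interneurons contact only those pyramidal compartments whose rows of $V$ vary along the path.*

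The proof is in Appendix A. Pairs of mutually inhibiting interneurons supply the increments of the path, each more slowly than the last. At every low frequency, the pyramidal cells then see a coupling close to some point of the path. Stabilization by separated time scales goes back to Fisher and Fuller [14].

All our networks have $J^{SE}=0$. Their somatic voltages are therefore bounded above, and their activity cannot run away.

## IV. Connectivity targeting one compartment

We begin with soma-targeting ($J^{DE}=J^{DI}=0$) and dendrite-targeting ($J^{SE}=J^{SI}=0$) networks. The latter include the network with somatostatin-positive (SOM) interneurons in [9]. In both cases, one factor of each $r_j$ is fixed by the external drive. The remaining dynamics are affine within a pattern, so each pattern holds at most one stable state.

**Result 2.** *The largest number of stable states with all interneurons active is $2^{T-1}$ for soma-targeting networks and $(3^T+1)/2$ for dendrite-targeting networks. Both maxima are attained with $O(T\log T)$ interneuron types and weights at most $2$.*

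The upper bounds adapt the alternation lemma of Curto, Geneson and Morrison [3] (Appendix B). The networks are constructed in Appendix C.

For $T=1$, the dendritic maximum is the bistability found in [9]. Uncoupled copies of that circuit have $2^T$ stable states, because the sparse equilibrium of each copy is unstable. In our network, every combination with an even number of sparse dendrites is stable.

## V. Connectivity targeting both compartments

We next let recurrent input modulate both factors of $r_j$. The equilibrium equations are then quadratic.

**Result 3.** *Fix a network and a pattern. Let $n$ be the number of pyramidal types that are sparse in this pattern and receive recurrent synapses on both compartments. Then at most $\Sigma_n$ stable states have this pattern, where $\Sigma_0=1$.*

The proof is in Appendix B. For $n=1$, it shows that no choice of interneurons can stabilize both roots of the quadratic equation in [9].

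### A. Soma-targeting inhibition

In the network with parvalbumin-positive (PV) interneurons in [9], excitation targets the dendrite and inhibition targets the soma: $J^{SE}=J^{DI}=0$. This wiring already allows exponentially many states in one pattern.

**Result 4.** *For every $T$, there is a network with this wiring, $O(T\log T)$ interneuron types and weights at most $2$, that has $2^{T-1}$ fully sparse stable states. In these states, each $(s_j,d_j)$ equals $(1,3/8)$ or $(3,5/8)$, and the second value occurs an even number of times.*

The proof is in Appendix C. For odd $T$ we have $\Sigma_T=2^{T-1}$, so this network is optimal.

### B. Soma- and dendrite-targeting inhibition

For even $T$, the bound is $\Sigma_T=2^{T-1}+\frac12\binom T{T/2}$. It allows more than half of the $2^T$ possible equilibria to be stable. With inhibition onto both compartments, the whole excess can be realized.

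**Result 5.** *For every $T\ge1$ and $\beta>0$, some network with $T$ pyramidal types has exactly $\Sigma_T$ fully sparse stable states. For even $T$, the somatic event rates in all these states can be placed within any prescribed distance of $1$.*

Odd $T$ is covered by Result 4, and Appendix D treats even $T$. There, we choose a ring of quadratic equations whose Jacobian determinant is a difference of two products. We make one product dominate at each equilibrium, then reverse the sign of the weaker product where necessary. This opens a path that satisfies Eq. 6.

Appendix E gives the remaining entry of Table I.

## VI. Metastability in finite networks

A stable mean-field state may be too fragile to survive spiking noise. We therefore examine the spiking model of [9], with $N$ neurons of each type. The coupling is all-to-all, including self-connections, with weights $J/N$.

**Result 6.** *There is a constant $C=C(\beta)$ with the following property. Take a network constructed for Result 2 or 4, and start every neuron at its voltages in one of the constructed stable states. Then, for all $N$ and $t$, the probability that some voltage moves by more than $1/4$ by time $t$ is at most*

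$$
(1+t)\exp\!\big[-N/(2T)^{C}\big].
\tag{7}
$$

The proof is in Appendix F. Distinct states differ by at least $1$ in some voltage. So, polynomially many neurons can hold any one of exponentially many states for a time exponential in $T$.

## VII. Discussion

Here, we counted stable states in a mean-field model of dendritic bursting. When recurrent input reaches only one compartment, the activity pattern identifies the state, as it does for point neurons. When it reaches both, exponentially many states can share a pattern, with no cell silent and no dendrite saturated. SOM and PV wiring both allow only one fully sparse stable state when $T=1$. Their capacities separate exponentially as $T$ grows.

The result also applies outside this model. Consider a vector field, in any dimension, that is affine apart from $n$ terms, each a constant vector times a product of two affine functions. Appendix B shows that it has at most $\Sigma_n$ hyperbolic sinks, and Result 5 shows that this is sharp.

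A count of $2^{n-1}$ is easy to reach in that general setting by repeated squaring, and polynomial systems can be made quadratic without losing stable equilibria [15]. The equilibria in Appendix D are modeled on Khovanskii's extremal examples, which are projective images of grids [12]. A related sign pattern appears in Morris's work on linear complementarity [16]. To our knowledge, it had not been shown that the index bound for even $n$ can be attained by sinks.

### Limitations and future directions

Our counts concern linearly stable, regular equilibria with threshold-linear transfer functions. They exclude oscillations and continuous attractors. The networks are designed, and they use many interneuron types with slow collective modes. Their stable states survive small changes of the parameters, but we make no claim about typical connectivity. For even $T$, we have not bounded the number of interneuron types or neurons needed in Result 5.

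Two counts remain open. We do not know whether PV wiring alone attains $\Sigma_T$ for even $T$. We also do not know the growth rate, between $4^T$ and $5^T$, of the total over all patterns when both compartments are targeted.

## Appendix A: Construction of the interneurons

Here, we prove Result 1. For a complex matrix $V$, let $\mu(V)$ be the least singular value of $I-G_uV$, minimized over $u\in\mathcal U$. This function is Lipschitz with constant $\gamma=\max(1,\max_u\|G_u\|)$.

By compactness, we can choose points $W_0,\dots,W_m=W$ on the path so that, with $\Delta_i=W_i-W_{i-1}$ and $\mu_i=\mu(W_i)$,

$$
\gamma\|\Delta_i\|\le\mu_{i-1}/12 .
\tag{A1}
$$

In particular, consecutive $\mu_i$ differ by a factor of less than two. With $\|\cdot\|_F$ the Frobenius norm, set

$$
\mu_*=\min(1,\mu_0,\dots,\mu_m),\quad L=1+\|W_0\|+\sum_i\|\Delta_i\|_F,\quad \tau=(20\gamma L/\mu_*)^2,
$$

and let $\tau_i=4^i\tau$ and $\kappa_i=2-1/\tau_i$.

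### 1. Equilibria

For each $i$ and each non-zero row $\Delta$ of $\Delta_i$, we add two interneuron types,

$$
(\partial_t+1)v^\pm=\bar E+a^\pm\!\cdot r-(1-1/\tau_i)f(v^\mp),\qquad a^\pm=\frac{f(\pm\Delta)}{\tau_i\mp1/\kappa_i}.
\tag{A2}
$$

The pyramidal compartment belonging to this row receives the input $-2f(v^-)$. While both types are active, this input is $y-z$, where $y=v^+-v^-$ and $z=v^++v^-$ obey

$$
\dot y=-y/\tau_i+(a^+-a^-)\cdot r,\qquad \dot z=-\kappa_iz+2\bar E+(a^++a^-)\cdot r .
$$

At equilibrium, the input is $\Delta\cdot r-2\bar E/\kappa_i$. We take the pyramidal drives to be $u_0$ plus the constants needed to cancel these offsets. Since $W_0+\sum_i\Delta_i=W$, each $u\in\mathcal U$ gives an equilibrium, provided that the interneurons are active there.

Let $|\Delta|$ denote the entrywise absolute value. At equilibrium, $|y|\le2|\Delta|\cdot r$ and $z\ge\bar E$. The choice $\bar E=2+2\max_u|\Delta|\cdot r(u)$ therefore gives $v^\pm\ge1$. Also, $a^++a^-\le2|\Delta|/\tau\le1$ entrywise, so every added weight is at most $2$.

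### 2. Stability

The Jacobian at $u$ is $\mathsf A_u=\mathsf A_0+\mathsf BG_u\mathsf C$. Here, $\mathsf B$ stacks the matrices $J^{cE}$, $\mathsf C$ selects the pyramidal voltages, and $\mathsf A_0$ is the Jacobian with $r$ held fixed. The matrix $\mathsf A_0$ is block triangular. Its diagonal blocks are symmetric, with eigenvalues $-1$, $-1/\tau_i$ and $-\kappa_i$.

Fix $p$ with $\operatorname{Re}p\ge0$, and let $\mathsf R=(p-\mathsf A_0)^{-1}$. One pair of interneurons has the transfer function

$$
\frac{\Delta}{1+\tau_ip}+(a^++a^-)\left[\frac1{\kappa_i(1+\tau_ip)}-\frac1{p+\kappa_i}\right].
$$

The bracket has modulus at most $2$. Hence

$$
H(p)\equiv\mathsf C\mathsf R\mathsf B=\frac{\widetilde W(p)+\mathcal E(p)}{1+p},\qquad \widetilde W(p)=W_0+\sum_i\frac{\Delta_i}{1+\tau_ip},\qquad\|\mathcal E\|\le\frac{4L}\tau .
$$

Let $k$ be the number of indices $i\ge1$ with $\tau_i|p|\le1$. For $i\le k$, the factor $(1+\tau_ip)^{-1}$ is within $4^{i-k}$ of one. For $i>k$, its modulus is at most $4^{k+1-i}$. Eq. A1 gives $\gamma\|\Delta_i\|\le2^{|i-1-k|}\mu_k/12$. So,

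$$
\gamma\|\widetilde W(p)-W_k\|\le\frac{\mu_k}{12}\sum_{l\ge0}\frac{2^{l+1}+2^l}{4^l}=\frac{\mu_k}2,
$$

and $\mu(\widetilde W(p))\ge\mu_*/2$. The assumption on $W_0$ also gives $\mu(W_0/(1+p))\ge1/2$.

If $|p|\le\tau^{-1/2}$, then $H(p)$ is within $5L\tau^{-1/2}=\mu_*/(4\gamma)$ of $\widetilde W(p)$. If $|p|\ge\tau^{-1/2}$, it is within the same distance of $W_0/(1+p)$. In both cases, $\mu(H(p))\ge\mu_*/4$. The resolvent

$$
(p-\mathsf A_u)^{-1}=\mathsf R+\mathsf R\mathsf B\,[I-G_uH(p)]^{-1}G_u\mathsf C\mathsf R
\tag{A3}
$$

thus exists on the closed right half-plane. This proves Result 1.

## Appendix B: Upper bounds

A voltage with no recurrent input relaxes to its drive. We fix each such voltage at its drive and delete its equation. The Jacobian was block triangular, so stable states remain stable. Let $F$ be the remaining vector field. All stable states have the same sign of $\det DF$.

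### 1. One targeted compartment

Consider two patterns that differ only in that one voltage $x=\mathbf e^{\mathsf T}v$ crosses one corner $\theta$. Their affine vector fields differ by $\mathbf c\,(x-\theta)$ for some vector $\mathbf c$. Their Jacobians are then $\mathsf A$ and $\mathsf A'=\mathsf A+\mathbf c\mathbf e^{\mathsf T}$.

Suppose that they hold stable states $v$ and $v'$. Then $\mathsf A(v'-v)+\mathbf c\,(x'-\theta)=0$, so

$$
x-\theta=(1+\mathbf e^{\mathsf T}\mathsf A^{-1}\mathbf c)(x'-\theta)=\frac{\det\mathsf A'}{\det\mathsf A}\,(x'-\theta).
$$

Since $x$ and $x'$ lie on opposite sides of $\theta$, the determinants have opposite signs. This is a contradiction.

The available patterns form a grid of dimension at most $T$. Its sides have two points for soma-targeting networks and three for dendrite-targeting networks. A grid has a Hamiltonian path, and no two consecutive patterns on it hold stable states. This gives the bounds $2^{T-1}$ and $(3^T+1)/2$ in Result 2.

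### 2. Both compartments

Within the pattern of Result 3, $F$ is affine apart from $n$ terms $\mathbf c_js_jd_j$. We multiply $F$ by an invertible matrix that sends every $\mathbf c_j$ into the span of the first $n$ coordinate vectors. The other components are then affine.

If a stable state exists, those components have independent gradients. We use them as coordinates, together with $n$ further affine coordinates $x$. Equilibria become zeros of a map $\mathcal Q:\mathbb R^n\to\mathbb R^n$ of degree at most two. At these zeros, $\det DF$ is a fixed non-zero multiple of $\det D\mathcal Q$.

If $n=0$, there is just one equilibrium. Otherwise, after changing the sign of one component if necessary, it suffices to bound the number $m$ of real zeros with $\det D\mathcal Q>0$.

We follow the argument of [10–12]. Let $\mathcal H$ be the real span of the square-free monomials of degree less than $n/2$. Its dimension is $2^n-\Sigma_n$. Simple zeros and their signs survive small perturbations, so we may assume that:

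1. $\mathcal Q$ has $2^n$ simple complex zeros.
2. No non-zero element of $\mathcal H$ vanishes on all of them.

Indeed, these properties hold on a Zariski-open set of coefficients, which contains the example $\mathcal Q_j=x_j^2-1$.

The Euler–Jacobi formula [17] states that if $n$ quadratic polynomials in $n$ variables have $2^n$ simple common zeros, then

$$
\sum_{\mathcal Q(x)=0}\frac{\phi(x)}{\det D\mathcal Q(x)}=0
\tag{B1}
$$

for every polynomial $\phi$ of degree less than $n$.

Suppose that $m>\Sigma_n$. The other $2^n-m$ zeros form a set closed under conjugation. Vanishing on them imposes fewer than $\dim\mathcal H$ real linear conditions, so some non-zero $h\in\mathcal H$ vanishes there. With $\phi=h^2$, every remaining term of Eq. B1 is non-negative. Hence $h$ vanishes at all the zeros, contrary to property 2. This proves Result 3.

## Appendix C: Networks that select an even parity

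### 1. A common path

For $X\subseteq\{1,\dots,T\}$, let $D_X$ be the diagonal projection onto $X$. Define

$$
K_{jk}=\frac{\operatorname{sgn}(k-j)}T,\qquad Y=\alpha I+\eta K,\qquad\Phi_X=I-D_X(I-Y),
$$

with $|\alpha|\le1$ and $0\le\eta\le1$. We claim that, if $|X|$ is even and $(\alpha,\eta)\ne(0,0)$,

$$
\|\Phi_X^{-1}\|\le\frac3{\max(|\alpha|,\ \eta/T^2)}.
\tag{C1}
$$

For empty $X$, $\Phi_X=I$. Otherwise, $\Phi_X$ is block triangular, with diagonal blocks $Y_{XX}$ and $I$. Its off-diagonal block has norm at most $\|K\|\le1$. So, $\|\Phi_X^{-1}\|\le1+2\|Y_{XX}^{-1}\|$.

In even dimension, the matrix with entries $\operatorname{sgn}(k-j)$ has an inverse with entries $(-1)^{j+k}\operatorname{sgn}(k-j)$, as direct multiplication shows. Every singular value $\sigma$ of $K_{XX}$ is therefore at least $T^{-2}$. Since $K_{XX}$ is antisymmetric, the singular values of $Y_{XX}$ are $(\alpha^2+\eta^2\sigma^2)^{1/2}$. Eq. C1 follows.

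For $\alpha_0>0>\alpha_1$, we use the polygonal path

$$
(\alpha,\eta):\quad(\alpha_0,0)\to(\alpha_0,1)\to(\alpha_1,1)\to(\alpha_1,0).
\tag{C2}
$$

### 2. One targeted compartment

For the soma-targeting network, take Eq. 4 to be $d_j=-1$ and $s_j=-1+2r_j$. Its solutions have $s_j=\pm1$. Let $X$ be the set of active types, and let $V=(I-Y;\,0)$.

For the dendrite-targeting network, take $s_j=1$ and $d_j=-\frac12+2(r_j-1)/\beta$. Its solutions have $d_j\in\{-\frac12,\frac12,\frac32\}$. Let $X$ be the set of sparse types, and let $V=(0;\,(I-Y)/\beta)$.

In both cases, $I-G_uV=\Phi_X$. With $\alpha_0=1$ and $\alpha_1=-1$, Eq. C2 joins $W_0=0$ to $W$. Result 1 therefore stabilizes every solution with even $|X|$. There are $2^{T-1}$ of these in the first case and $(3^T+1)/2$ in the second.

### 3. Soma-targeting inhibition

Set $J=1/(8+6\beta)$ and $q=(8+5\beta)/(8+3\beta)>1$. Between the points $(1,3/8)$ and $(3,5/8)$, the output $r_j$ increases by $1/(4J)$. All $2^T$ combinations of these points thus solve Eq. 4, with $W=(8JI;\,JI)$ and a common $u_0$. Let $X$ be the set of types at the second point.

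We take $W_0=(0;\,JI)$, for which $\|G_uW_0\|\le3\beta J<1/2$. We vary only the somatic block:

$$
V=(A;\,JI),\qquad A=8J\big[qI-(q-q^{-1})(I-Y)^{-1}\big].
$$

The ratio $(1-\beta Js_j)/(1+\beta d_j)$ equals $8J/q$ for $j\in X$ and $8Jq$ otherwise. By Eq. 5,

$$
I-G_uV=8J(q-q^{-1})\operatorname{diag}(1+\beta d)\,\Phi_X\,(I-Y)^{-1}.
$$

With $\alpha_0=q^{-2}$ and $\alpha_1=-q^{-1}$, Eq. C2 joins $A=0$ to $A=8JI$. Along it, $\|I-Y\|\le3$ and $\|(I-Y)^{-1}\|\le(1-q^{-2})^{-1}$. Result 1 stabilizes all solutions with even $|X|$, and no interneuron contacts a dendrite.

### 4. Size of the networks

In all three cases, $\gamma=O(1)$ and $V$ is an $O(1)$-Lipschitz function of $(\alpha,\eta)$. By Eq. C1, $\mu(V)$ is at least a constant times $\max(|\alpha|,\eta/T^2)$.

Eq. A1 thus needs $O(1)$ steps on the outer legs of Eq. C2. On the middle leg it allows steps proportional to $\max(|\alpha|,T^{-2})$. So,

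$$
m=O(\log2T),\qquad1/\mu_*=O(T^2),\qquad L=O(\sqrt T),\qquad\tau_m=(2T)^{O(1)}.
\tag{C3}
$$

There are at most $2Tm$ interneuron types. This completes the proofs of Results 2 and 4.

## Appendix D: The extremal network for even $T$

### 1. Equilibria

Let $k_0$ be whichever of $T/2$ and $T/2+1$ is odd, and set $k_*=k_0-\frac12$. For $0<\epsilon\le\frac12$, define $\lambda=\epsilon^{k_*}$ and $\nu=\epsilon^{T-k_*}$. Both are at most $\epsilon^{1/2}$, and

$$
\nu^k/\lambda^{T-k}=\epsilon^{T(k-k_*)}.
\tag{D1}
$$

First take $\epsilon=\frac12$. For unknowns $\xi_0,\dots,\xi_{T-1}$, put $\xi_T=\xi_0-1$ and consider

$$
w_jz_j=0,\qquad w_j=\xi_j-\nu\xi_{j-1},\qquad z_j=\xi_{j-1}-\lambda\xi_j,\qquad j=1,\dots,T.
\tag{D2}
$$

Choose a set $X$ of size $k$, and require $w_j=0$ on $X$ and $z_j=0$ off it. Then $\xi_j/\xi_{j-1}$ is $\nu$ or $1/\lambda$, respectively. By Eq. D1, there is a unique solution, with $\xi_0=1/(1-2^{-T(k-k_*)})$.

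The other factors are $z_j=(1-\lambda\nu)\xi_{j-1}$ on $X$ and $w_j=(1-\lambda\nu)\xi_j$ off it. They are all positive if $k>k_*$ and all negative if $k<k_*$. Hence the $2^T$ solutions are distinct. Since $T$ is even, the product $\Pi$ of these non-zero factors is positive.

We keep the *upper* solutions, with $k>k_*$ odd, and the *lower* solutions, with $k<k_*$ even. By Pascal's rule, their number is

$$
\sum_{i\ge k_0-1}\binom{T-1}i+\sum_{i\le k_0-1}\binom{T-1}i=2^{T-1}+\frac12\binom T{T/2}=\Sigma_T .
$$

These points $(w,z)$ stay fixed from now on. Choose $\Theta\ge2$ so that their non-zero coordinates have moduli in $(1/\Theta,\Theta)$.

### 2. Deformation of the Jacobian

Given affine functions $Q_j,P_j$ of $(w_j,z_j)$, let $\mathcal M(w,z)$ be the matrix whose $j$th row has $Q_j$ in column $j-1$ and $P_j$ in column $j$. The columns are numbered $0,\dots,T-1$ modulo $T$, and the other entries vanish. Then

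$$
\det\mathcal M=\prod_jQ_j-\prod_jP_j .
\tag{D3}
$$

The Jacobian of Eq. D2 has this form, with $Q_j=w_j-\nu z_j$ and $P_j=z_j-\lambda w_j$. We deform it to a constant matrix in five stages, keeping $\det\mathcal M>0$ at every upper and lower solution.

*Stage 1.* In $Q_j$ and $P_j$, decrease $\epsilon$ from $\frac12$ to $1/(4\Theta^4)$. At a solution, $\prod Q_j=(-\nu)^k\Pi$ and $\prod P_j=(-\lambda)^{T-k}\Pi$. So,

$$
\det\mathcal M=(-1)^k\,\Pi\,\lambda^{T-k}\big(\epsilon^{T(k-k_*)}-1\big)>0 .
$$

*Stage 2.* Replace $Q_j$ by $w_j-\nu z_j+\nu\zeta$, and increase $\zeta$ from $0$ to $\Theta$. Since $\nu\zeta\le1/(2\Theta)$, we have $\frac12\le Q_j/w_j\le\frac32$ off $X$.

At a lower solution, $Q_j\ge\nu|z_j|$ on $X$, and an even number of indices lie off $X$. By Eq. D1,

$$
\prod Q_j\ge2^{-T}\nu^k\Pi\ge\Theta^{2T}\lambda^{T-k}\Pi>\prod P_j>0 .
$$

At an upper solution, $|Q_j|\le\nu\Theta\le\nu\Theta^2z_j$ on $X$. So,

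$$
\Big|\prod Q_j\Big|\le\Theta^{2T}\nu^k\Pi\le2^{-T}\lambda^{T-k}\Pi<-\prod P_j .
$$

The determinant stays positive in both cases. At $\zeta=\Theta$, every $Q_j$ is positive at the upper solutions. Thus $\prod Q_j$ is now positive at all the solutions that we kept.

*Stage 3.* Scale all the $P_j$ to zero by a common factor. At an upper solution, $\prod Q_j>0$ and $-\prod P_j\ge0$. At a lower solution, the first product continues to dominate.

*Stage 4.* Set $P_1=-\zeta$ and $P_j=\zeta$ for $j>1$, with a new parameter $\zeta$ that increases from $0$ to $1$. The determinant is $\prod Q_j+\zeta^T>0$.

*Stage 5.* Scale all the $Q_j$ to zero by a common factor. The determinant is at least $1$, and the final matrix is constant.

### 3. Return to voltages

Let $b=1+\beta/2$, and define

$$
s_j=1+w_j/\Omega',\qquad1+\beta d_j=b\,(1+z_j/\Omega).
\tag{D4}
$$

Choose $\Omega$ so large that $0<d_j<1$ at all the solutions. Then consider the extra point at which every $(w_j,z_j)$ equals $(-\Omega',-\Omega)$.

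As $\Omega'\to\infty$, we have $Q_j/\Omega'\to-1$ and $|P_j|/\Omega'\le2^{-1/2}+o(1)$ at this point, uniformly over Stages 1–3. For large $\Omega'$, therefore, $\prod Q_j>|\prod P_j|$ there during those stages. The arguments of Stages 4 and 5 then apply to it as well. We also take $\Omega'$ large enough that all the $s_j$ are positive and as close to $1$ as desired.

At each moment of the deformation, we can write

$$
\mathcal M(w,z)=\operatorname{diag}(z+\Omega)\,U+\operatorname{diag}(w+\Omega')\,U'-R,
$$

with $U,U',R$ independent of $(w,z)$. The matrix $-R$ is the value of $\mathcal M$ at the extra point, so it is invertible. Set

$$
V=\Big(\frac\Omega bUR^{-1};\ \frac{\Omega'}\beta U'R^{-1}\Big).
$$

Eqs. 5 and D4 give $I-G_uV=-\mathcal MR^{-1}$, so Eq. 6 holds throughout. At the end of the deformation, $U=U'=0$ and $V=0$.

Let $W$ be the initial value of $V$. Initially, $U=\partial w/\partial\xi$, $U'=\partial z/\partial\xi$ and $R=\Omega U+\Omega'U'$. Since $w_jz_j=0$, the differences between any two solutions satisfy

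$$
\delta r=\frac b{\Omega\Omega'}R\,\delta\xi,\qquad W\delta r=\Big(\frac{\delta w}{\Omega'};\ \frac{b\,\delta z}{\beta\Omega}\Big)=\delta u .
$$

They therefore solve Eq. 4 with a common $u_0$. Result 1, applied to the reversed path with $W_0=0$, gives $\Sigma_T$ fully sparse stable states. By Result 3 there are no others. This proves Result 5.

## Appendix E: Totals over all patterns

With all interneurons active, $\binom Tn3^{T-n}$ patterns have $n$ sparse types. Since $\Sigma_n$ is non-decreasing and $\Sigma_n/2^n\to\frac12$, Result 3 bounds the total by

$$
\sum_n\binom Tn3^{T-n}\Sigma_n=\big(\tfrac12+o(1)\big)5^T .
$$

For the lower bound, first take one type with $s=-1+2r$. Let $d$ be the affine function of $r$ that equals $2$ at $r_1=(1+\beta)/(1+2\beta)$ and $-1$ at $r=1$.

The function $r-f(s)[1+\beta g(d)]$ vanishes at $0$ with positive slope, and at $r_1$ and $1$ with negative slope. It is thus negative at the left end of the sparse interval and positive at the right end. Being quadratic there, it has a fourth zero, with positive slope.

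For $T$ copies, $I-G_uW=\operatorname{diag}(x_j)$, where the $x_j$ are these slopes. Half of the $4^T$ solutions have $\prod x_j>0$. Let $Z$ be the matrix of a $T$-cycle, with the sign of one entry chosen so that $\det Z=1$. For $0\le\zeta\le1$, set $V=(1-\zeta)W[(1-\zeta)I+\zeta Z]^{-1}$. This path joins $W$ to $0$, and at those solutions

$$
\det(I-G_uV)=\frac{(1-\zeta)^T\prod_jx_j+\zeta^T}{(1-\zeta)^T+\zeta^T}>0 .
$$

Result 1 gives $4^T/2$ stable states.

## Appendix F: Finite networks

Neurons of one type receive identical input, so they keep identical voltages. The vector $v$ drifts at velocity $E-v$ and makes jumps $\mathbf j_a/N$ at rates $N\lambda_a(v)$. The index $a$ runs over the isolated spikes and bursts of each pyramidal type and the spikes of each interneuron type. The mean drift $F=E-v+\sum_a\lambda_a\mathbf j_a$ is the vector field of Eq. 2.

Call a quantity *polynomial* if it is at most $(2T)^{O(1)}$. Fix a constructed state $v^*$, with Jacobian $\mathsf A$. By Appendix A and Eq. C3, the dimension, $|v^*|$, $|\mathbf j_a|$ and $\|\mathsf A\|$ are polynomial.

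Eq. A3 gives a polynomial bound on $\|(i\omega-\mathsf A)^{-1}\|$, uniformly in real $\omega$. This norm is also at most $2/|\omega|$ when $|\omega|\ge2\|\mathsf A\|$. By Plancherel's theorem, the matrix

$$
\mathsf P=\int_0^\infty e^{t\mathsf A^{\mathsf T}}e^{t\mathsf A}\,dt
$$

has polynomial norm. It satisfies $\mathsf A^{\mathsf T}\mathsf P+\mathsf P\mathsf A=-I$, so its eigenvalues are at least $1/(2\|\mathsf A\|)$.

Let $x=v-v^*$. Every voltage of $v^*$ is at least $3/8$ from a corner. For $|x|\le1/4$, therefore, $F-\mathsf Ax$ is a quadratic form with polynomial coefficients. Hence there is a radius $\rho\le1/4$, with $1/\rho$ polynomial, such that

$$
2x^{\mathsf T}\mathsf PF\le-|x|^2/2\qquad\text{for }|x|\le\rho .
$$

Set $\Psi=\exp(\theta Nx^{\mathsf T}\mathsf Px)$. A jump changes its exponent by

$$
y_a=\theta\,\big(2x^{\mathsf T}\mathsf P\mathbf j_a+\mathbf j_a^{\mathsf T}\mathsf P\mathbf j_a/N\big).
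$$

For a sufficiently small $\theta\le1$ with $1/\theta$ polynomial, $|y_a|\le1$ throughout the ball. Then $e^{y_a}-1\le y_a+y_a^2$, and the generator $\mathcal L$ satisfies

$$
\mathcal L\Psi\le\theta N\Psi\left(-\frac{|x|^2}2+\theta\Gamma|x|^2+\frac\Gamma N\right),
$$

where $\Gamma$ is polynomial and independent of $\theta$ and $N$.

Decrease $\theta$ so that $4\theta\Gamma\max(1,\|\mathsf P\|)\le1$. If $|x|^2\ge4\Gamma/N$, then $\mathcal L\Psi\le0$. Otherwise $\Psi\le e$, and $\mathcal L\Psi\le e\theta\Gamma\le1$.

By Dynkin's formula, the expectation of $\Psi$ at the earlier of $t$ and the first exit from the ball is at most $1+t$. At an exit, $\Psi\ge\exp[\theta N\rho^2/(2\|\mathsf A\|)]$. Markov's inequality gives Eq. 7 and proves Result 6.
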